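# Multi-Agent On-Line Extremum Seeking with Neither Communication nor Known Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $I$ agents must occupy the $I$ highest of $N$ points in a changing field, using noisy local measurements. Existing regret bounds for this task assume that the agents fuse their data at every step and know the dynamics. We show that both assumptions can be removed together. Suppose only that the field is close to a member of an arbitrary finite class $\mathcal F$. Agents that share a random seed, and never exchange any information, can achieve regret $\sqrt{NIK}\,h^{O(\log\log K)}$ over $K$ steps, where $h=O(\log(NK|\mathcal F|))$. With high probability no two of them ever meet. The factor $\sqrt{NIK}$ cannot be improved. In particular, such a team tracks the extrema of an unknown linear system with regret $K^{1/2+o(1)}$. The main tool is a construction of questions about the past of the field that later measurements settle quickly, whatever the class is.

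## I. Introduction

In on-line extremum seeking, mobile sensors must learn a field while staying near its highest points. Rolf et al. [1] brought confidence bounds to the case of one robot and a static field. Du, Qian, Claudel and Sun [2] treated a team in a field obeying $\phi_{k+1}=A_{k+1}\phi_k$. Their D-UCB algorithm has regret $O(\sqrt K\log K)$ against the moving extrema, and was later extended to disturbances [3]. It requires the matrices $A_k$. It also requires communication at every step, both to fuse measurements and to keep the agents on distinct points.

Each requirement has been studied separately. A single learner needs no model of the dynamics. With time as the context, the method of Foster and Rakhlin [4] gives regret $O(\sqrt{NK\log|\mathcal F|})$ for any finite class. Unknown periods and oscillators are considered in [5], [6].

A team in a *static* field needs no communication. This was discovered by Bubeck and Budzinski [7], and Bubeck, Budzinski and Sellke [8] proved the collision-free bound $O(IN^{11/2}\sqrt{K\log K})$. Liu and Sellke [9] determined the gap-dependent rates. For changing rewards, the adversarial results [10], [11] compete with a fixed set of points, and [11] sends bits through deliberate collisions. That channel is absent in the model of [2], where agents do not affect each other's readings.

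We prove that a team without communication can follow the moving extrema at nearly the square-root rate, for every class of fields with small metric entropy. No linearity, stability, observability or slow variation is needed.

The difficulty is as follows. Any rule that assigns points to agents has boundaries, near which slightly different estimates give conflicting assignments. In a static field, the agents repeat a borderline comparison until it is resolved. In a changing field the compared values are gone after one step, and without a model it is unclear which later measurements bear on them. We replace each comparison by a nearby one, in which borderline models follow a vote among the models that agree with them over a longer period. Proposition 1 shows that these comparisons are resolved almost as quickly as static ones.

Several ingredients are borrowed. Random thresholds, and assignments whose neighbors never conflict, come from [7], [8]. Our virtual learners are in the spirit of replicable algorithms [12], [13]. Their exploration is a form of inverse gap weighting [4], [14]. We also use halving and the exponential-weights potential [15], the stability of Gibbs weights [16], and a schedule familiar from batched bandits [17]. The construction of the questions, and the way the learners are combined, are new to our knowledge.

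Section II states the problem, and Section III gives the algorithm and main results. Section IV applies them to linear dynamics, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Statement

### A. Extremum Seeking Without Communication

Let $\mathcal S$ be a set of $N$ points, let $1\le I<N$, and let $K\ge2$. A *field* is a sequence of functions $\phi_k:\mathcal S\to[0,1]$, $1\le k\le K$, fixed in advance. As in [2], at step $k$ agent $i$ may choose any position $\mathbf p_k[i]\in\mathcal S$, and each occupied point counts once. The regret is

$$
R_K=\sum_{k=1}^K\Big(\max_{|S|=I}\sum_{s\in S}\phi_k(s)-\sum_{s\in\{\mathbf p_k[1],\dots,\mathbf p_k[I]\}}\phi_k(s)\Big).
$$

A team is *silent* if each agent's position depends only on its index, its own earlier measurements, and a common random seed independent of the field. This is the information structure of [8]. A *collision* occurs when two agents choose the same point.

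### B. The Unknown Environment

**Assumption 1.** The agents know a finite class $\mathcal F$ of fields. Some unknown $f\in\mathcal F$ satisfies $|\phi_k(s)-f_k(s)|\le1/K$ for all $k,s$.

**Assumption 2.** At point $s$ and step $k$, agent $i$ reads $\phi_k(s)+\eta^i_k(s)$. The noise arrays are independent across steps and independent of the seed. Every entry $\eta$ satisfies $\mathbb E\exp(x\eta)\le\exp(x^2/2)$ for all real $x$.

**Remark 1.** Our upper bound remains valid if colliding agents receive no reward and arbitrary readings, since the algorithm avoids collisions.

## III. A Silent On-Line Framework

Fix $\delta\in(0,1)$ and put

$$
h=h_0+\lceil\log_2(NK|\mathcal F|/\delta)\rceil,\qquad J=\lceil\log_4K\rceil,\qquad Q_j=4^{J-j}.
$$

Here $h_0$ is a sufficiently large absolute constant, so numerical constants can be absorbed into powers of $h$. Fix also an integer $n$ with $1\le n\le\log_2h$. All random choices below use independent parts of the seed. Ties are broken in a fixed order.

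### A. Virtual Learners

We first define learners at levels $j=0,\dots,J$. They take no measurements. Instead, they are told the true answers to some questions about $f$. At step $k$, level $j$ proposes a set $S^j_k$ of $I$ points. Level $0$ always proposes the same set.

Fix $j\ge1$, and write $Q=Q_j\le K$ and $\gamma=\sqrt{NK/(IQ)}\ge1$. The learner works in *epochs*. An epoch starts at a step $k_0$ with a set $\mathcal V\subseteq\mathcal F$ containing $f$. Initially $k_0=1$ and $\mathcal V=\mathcal F$.

Let $\widehat\phi$ be the pointwise median of $\mathcal V$. The proposal $S^j_k$ consists of the $I$ points with the largest indices

$$
\mu_k(s)=\widehat\phi_k(s)+\frac1{\gamma U_k(s)},
$$

where the $U_k(s)$ are uniform on $(0,1)$. Put $w_k(s)=\mathbb P(s\in S^j_k)/I$, with the probability taken over $U_k$ only. For a set $X$ of steps, define the seminorm

$$
\|g\|_X^2=h^{-23}\sum_{k\in X}\sum_{s\in\mathcal S}w_k(s)g_k(s)^2 .
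$$

Let $\operatorname{dist}_X$ be the associated distance, with distance $\infty$ to the empty set. We call $\|f-\widehat\phi\|_X^2$ the *mass* of $X$. One step has mass at most $1$.

These objects, and the questions below, are defined on all of $[k_0,K]$, as if the epoch never ended. For the analysis, put

$$
m(\tau)=\|f-\widehat\phi\|^2_{[k_0,\tau]},\qquad k^\star=\max\{\tau\le K:m(\tau)\le h^5Q\}.
$$

A *dyadic interval* is a set $[k_0+c2^l,\,k_0+(c+1)2^l-1]\subseteq[k_0,K]$ with integers $c,l\ge0$. For each pair of dyadic intervals $X\subseteq B$, independently with probability $1/Q$, the learner asks whether $f\in Y$. The random set $Y\subseteq\mathcal F$ is constructed in the next subsection. We call $X$ the *window* of the question and $B$ its *block*. The question is *open* from $\min X$ through $\max B$, when the block *closes*.

The epoch ends when a block with at least two positive answers closes. The learner takes the first positive question of the shortest such block and replaces $\mathcal V$ by $\mathcal V\cap Y$. It cancels all remaining questions and starts a new epoch at the next step.

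### B. Questions That Later Measurements Can Settle

Fix $X=[a,t]\subseteq B$ and let $T=\max B$. Write $\operatorname{clip}$ for truncation to $[-1,1]$, and set $\operatorname{sign}0=1$.

Draw a centered Gaussian linear functional $\xi$ with $\operatorname{Var}\xi(g)=\|g\|_X^2$. Let $E$ consist of the $\lceil|\mathcal V|/40\rceil$ members of $\mathcal V$ with the smallest values of $\xi$. For $g\in\mathcal F$, set

$$
\psi_0(g)=\operatorname{clip}\big(\operatorname{dist}_X(g,E\cup\{\widehat\phi\})-2\big).
$$

We sharpen this score in $n$ stages. Put $L_l=4^lQ^{1-2^{-l}}$, so that $L_0=1$ and $L_l\ge4L_{l-1}$. Let $\kappa(g,u)$ be the first $\tau\in(t,T]$ with $\|g-\widehat\phi\|^2_{(t,\tau]}\ge u$, or $T$ if there is none.

Define a distribution $\nu_l^g$ on $\mathcal F$ as follows. Draw $u$ uniformly from $[L_l,2L_l]$, and then draw $g'$ with probability proportional to

$$
\exp\big(-\|g-g'\|^2_{[a,\kappa(g,u)]}\big).
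$$

For $l=1,\dots,n$, draw $\zeta_l$ uniformly from $[-\frac14,\frac14]$ and set

$$
\begin{aligned}
v_l(g)&=\operatorname{sign}(\psi_{l-1}(g)-\zeta_l),\\
\psi_l(g)&=\operatorname{clip}\big(12(\psi_{l-1}(g)-\zeta_l)+2\nu_l^g(v_l)\big).
\end{aligned}\tag{1}
$$

Here $\nu(v)$ denotes the mean of $v$ under $\nu$. Finally, let $Y=\{g:\psi_n(g)>0\}$. The construction does not use $f$. By (1),

$$
|\psi_{l-1}(g)|\ge\tfrac12\quad\Longrightarrow\quad\psi_l(g)=\operatorname{sign}\psi_{l-1}(g).\tag{2}
$$

In particular, $Y\cap E=\emptyset$.

For $a\le\tau\le T$, the *margin* of $g$ is

$$
\rho_\tau(g)=\min\{1,h^6\operatorname{dist}_{[a,\tau]}(g,\mathcal F\setminus Y)\}-\min\{1,h^6\operatorname{dist}_{[a,\tau]}(g,Y)\}.
$$

One of the two terms vanishes. Thus $|\rho_\tau(g)|$ is nondecreasing in $\tau$, and a nonzero margin reveals whether $g\in Y$. The question is *settled at* $\tau$ if $|\rho_\tau(f)|=1$. A window, or a question on it, is *quiet* if the window has mass at most $1$.

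**Proposition 1.** *Fix the starting step and the set $\mathcal V$ of an epoch at level $j$.*

*(a) Every quiet question has a negative answer and is settled at the end of its window.*

*(b) Let $B$ be a block and let $\tau\in B$ with $\tau\le k^\star$. The expected number of questions of $B$ that are open and unsettled at $\tau$ is at most*

$$
\varepsilon_j=h^{6n+7}K^{2^{-n-1}}Q_j^{-1/2}.
$$

*Proof:* See Appendix A. ∎

### C. The Silent Extremum Seeking Algorithm

**Assignments.** At step $k$, the seed supplies a uniform level $j_k\in\{1,\dots,J\}$ and a uniform bijection $P^0_k$ from the agents to $S^0_k$. The assignment $P^j_k$ is obtained from $P^{j-1}_k$ as follows. Agents on $S^{j-1}_k\cap S^j_k$ stay. The others follow the order-preserving bijection from $S^{j-1}_k\setminus S^j_k$ to $S^j_k\setminus S^{j-1}_k$.

**Listening.** Each agent simulates the learners and answers their questions from its own data. It begins *listening* to a level-$j$ question at its opening step $a$. After each step $\tau$ at which it listens, it takes its readings from the steps $k\in[a,\tau]$ with $j_k=j$. It computes their least-squares fit $\widehat f\in\mathcal F$ and sets $\widehat\rho_\tau=\rho_\tau(\widehat f)$.

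The agent's *grade* for the question at step $k$ is

$$
\begin{aligned}
G_k&=\big\lceil J\big(\log_2(k-a+1)-\Lambda_k\big)\big\rceil\ \text{ truncated to }[0,J],\\
\Lambda_k&=\min_{a\le\tau<k}\big\{\log_2(\tau-a+1)+h\,(3-4|\widehat\rho_\tau|)_+\big\},
\end{aligned}\tag{3}
$$

with $G_a=0$. The agent listens while $G_k=0$. Once $G_k>0$, it stops listening and keeps $\Lambda_k$ fixed.

**Scores.** When the block closes at $T$, the question receives the score

$$
\sigma=4J\widehat\rho_T\ \text{ rounded toward zero and truncated to }[-J,J].\tag{4}
$$

An agent that has stopped listening uses $\sigma=J\operatorname{sign}\widehat\rho_\tau$ instead, where $\tau$ attains the minimum in (3). The score of the block is

$$
\beta=\max\big\{\min_q|\sigma_q|,\ -\sigma_{(2)}\big\},\tag{5}
$$

where $q$ ranges over its questions and $\sigma_{(2)}$ is their second largest score. A block with fewer than two questions has $\beta=J$.

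> **Algorithm 1: Silent On-Line Extremum Seeking (agent $i$)**
>
> **Initialization:** Set the cap $C=J$. Only levels $0,\dots,C$ are simulated.
>
> For $k=1,\dots,K$:
>
> **Step 1** (*Choosing a depth*). Let $D$ be the minimum of $C$ and, if $j_k\le C$, the numbers $j_k+G_k$ over all open questions of level $j_k$.
>
> **Step 2** (*Measuring*). Move to $P^D_k(i)$ and measure. Update $\widehat\rho_k$ for every question being listened to.
>
> **Step 3** (*Updating the cap*). For every closing block of a simulated level $j$, set $C\leftarrow\min\{C,\,j-1+\beta\}$.
>
> **Step 4** (*Updating the learners*). Advance the levels $j\le C$, treating an answer as positive exactly when $\sigma>0$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 causes no collision with probability at least $1-\delta$, and*

$$
\mathbb E R_K\le h^{6n+50}\,K^{2^{-n-1}}\sqrt{NIK}.
$$

*In particular, for $K\ge4$ and $n=\lfloor\log_2\log_2K\rfloor$,*

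$$
\mathbb E R_K\le h^{O(\log\log K)}\sqrt{NIK}.
$$

*Proof:* See Appendix B. ∎

If $h=K^{o(1)}$, letting $n$ grow slowly enough gives regret $K^{o(1)}\sqrt{NIK}$. The next result shows that the leading factor is necessary.

**Theorem 2.** *Let $N\ge2I$ and $K\ge N/I$. Suppose the noises are independent standard Gaussians and collisions do not affect readings. There is a class of at most $N$ fields on which every silent team has worst-case expected regret at least $\sqrt{NIK}/12$.*

*Proof:* See Appendix C. ∎

## IV. Application to Linear Dynamics

**Corollary 1.** *Consider fields with values in $[0,1]$ of either of the following kinds.*

*(a) The model of [2]: $\phi_{k+1}=A_{k+1}\phi_k$, with the matrices known in advance and the initial state unknown. Put $c=0$.*

*(b) Unknown dynamics: $\phi_{k+1}=A\phi_k$, with both $A$ and the initial state unknown. At up to $c$ unknown steps, the state and the matrix may be replaced arbitrarily.*

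*Under Assumption 2, for every $\epsilon\in(0,\frac12]$, some silent team avoids collisions with probability at least $1-\delta$ and has*

$$
\mathbb E R_K\le\big((c+1)N\log_2(K/\delta)\big)^{O(\log(1/\epsilon))}K^{1/2+\epsilon}.
$$

*For fixed $N,c,\delta$, one can obtain $\mathbb E R_K\le\sqrt K\exp\big(O((\log\log K)^2)\big)$.*

*Proof:* We use the following bound [18], [19]. For an absolute constant $C_0$, any $M$ real polynomials of degree at most $d$ in $v$ variables take at most $(C_0dM)^v$ sign patterns in $\{-,0,+\}^M$.

In (b), fix the replacement steps, for which there are at most $(K+1)^c$ choices. Each $\phi_k(s)$ is then a polynomial of degree at most $K+1$ in at most $(c+1)(N^2+N)$ variables. Consider the polynomials $\phi_k(s)-l/K$ for all $k,s$ and $0\le l\le K$. Two $[0,1]$-valued fields with the same sign pattern differ by at most $1/K$ everywhere.

Choose one such field for each pattern that has one. This gives Assumption 1 with $\log|\mathcal F|=O((c+1)N^2\log(NK))$. Case (a) is the same, with linear polynomials in $N$ variables.

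Apply Theorem 1 with $n=\min\{\lceil\log_2(1/\epsilon)\rceil,\lfloor\log_2h\rfloor\}$, for which $K^{2^{-n-1}}\le2K^\epsilon$. The last claim follows from the second bound of that theorem. ∎

**Remark 2.** These fields may have total variation of order $K$, and their extrema may move at every step. A guarantee in terms of a variation budget or a number of switches would then be linear in $K$.

## V. Conclusion

For any class of fields with subpolynomial entropy, a team can track the moving extrema with regret exponent $1/2$, without communicating or colliding. This covers unknown linear dynamics with abrupt disturbances.

The result establishes what is statistically possible. Algorithm 1 enumerates $\mathcal F$, its constants are large, and we report no simulations. Its overhead $h^{O(\log\log K)}$ exceeds the logarithmic factors obtained with communication in [2] and for static fields in [8]. We do not know whether a fixed power of $h$ suffices. Efficient implementation and limits on the agents' speed also remain open.

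## VI. Appendix

We repeatedly use that $J<h$, that $\ln|\mathcal F|\le h$, and that dyadic intervals have at most $h$ different lengths.

### A. Proof of Proposition 1

For a window $X=[a,t]\subseteq B$, put $W_0=X$ and $W_l=[a,\kappa(f,3L_l)]$ for $l\ge1$. These intervals are nested. Neither they nor the distributions $\nu_l^f$ depend on $\xi,\zeta_1,\dots,\zeta_n$.

**Lemma 1.** *For all $g\in\mathcal F$ and $0\le l\le n$,*

$$
|\psi_l(f)-\psi_l(g)|\le h^5\|f-g\|_{W_l}.
$$

*Consequently, if $|\psi_l(f)|=1$, the question is settled at $\max W_l$.*

*Proof:* Let $l\ge1$, $L=L_l$, $b=\max W_l$ and $d=\|f-g\|_{W_l}$. We first show that every $v:\mathcal F\to[-1,1]$ satisfies

$$
|\nu_l^f(v)-\nu_l^g(v)|\le3\sqrt h\,d.\tag{6}
$$

We may assume $d<1/4$. Either $b=T$, or

$$
\|g-\widehat\phi\|_{(t,b]}\ge\sqrt{3L}-d\ge\sqrt{2L}.
$$

In both cases, $\kappa(f,u)$ and $\kappa(g,u)$ are at most $b$ for all $u\le2L$.

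*The end time.* Let $x_\tau=\|f-\widehat\phi\|^2_{\{\tau\}}$ and $x'_\tau=\|g-\widehat\phi\|^2_{\{\tau\}}$ for $\tau\in(t,b]$. By Cauchy–Schwarz,

$$
\|x-x'\|_1\le d\,(2\sqrt{3L+1}+d)\le5d\sqrt L .
$$

For a nonnegative vector $x$ with partial sums $s_\tau$, put $c^u_\tau(x)=\min(s_\tau,u)-\min(s_{\tau-1},u)$. Raising one coordinate of $x$ by $\alpha$ raises the same coordinate of $c^u$ by at most $\alpha$. It raises no other coordinate and does not lower the total. Hence $c^u$ is $2$-Lipschitz in $\ell_1$.

For $u$ uniform on $[L,2L]$ and $\tau<T$,

$$
\mathbb P(\kappa(f,u)=\tau)=\big(c^{2L}_\tau(x)-c^L_\tau(x)\big)/L,
$$

and likewise for $g$. The laws of the two end times are therefore within total variation distance $20d$.

*The Gibbs weights.* Fix an end time $\kappa\le b$ and use the seminorm of $[a,\kappa]$. For $0\le\alpha\le1$, let $g_\alpha=f+\alpha(g-f)$, and let $\omega_\alpha(g')=\exp(-\|g_\alpha-g'\|^2)/Z_\alpha$ be a distribution on $\mathcal F$. Since $f\in\mathcal F$, we have $Z_\alpha\ge\exp(-d^2)$. Thus

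$$
\mathbb E_{\omega_\alpha}\|g_\alpha-g'\|^2=\operatorname{Entropy}(\omega_\alpha)-\ln Z_\alpha\le h+1 .
$$

It follows that

$$
\Big|\frac{\mathrm d}{\mathrm d\alpha}\omega_\alpha(v)\Big|
=\big|\operatorname{Cov}_{\omega_\alpha}\big(v,\,2\langle g'-g_\alpha,g-f\rangle\big)\big|\le2d\sqrt{h+1}.
$$

The left side of (6) is at most $40d+2d\sqrt{h+1}$, which proves (6).

By (1) and (6), the Lipschitz bound holds with constants $\lambda_0=1$ and $\lambda_l=12\lambda_{l-1}+6\sqrt h$. Since $2^l\le h$, we get $\lambda_l\le2\cdot12^l\sqrt h\le h^5$.

Finally, suppose $|\psi_l(f)|=1$ and $\|f-g\|_{W_l}<h^{-6}$. Then $\psi_l(g)$ has the same sign as $\psi_l(f)$ and magnitude at least $1/2$. By (2), $f$ and $g$ receive the same answer. ∎

A quiet question has $\psi_0(f)=-1$, so part (a) follows from (2) and Lemma 1.

For part (b), fix $B$ and one window length. Let $\pi_l(X)$ be the probability that $|\psi_l(f)|<1$, given that the question on $X$ is asked. This is zero for quiet windows, which we ignore. Give each remaining window the *position* $y_X=m(\max X)$. These windows are disjoint and have mass greater than $1$, so their positions are more than $1$ apart.

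**Lemma 2.** *For $0\le l\le n$ and every real interval $Z$ of length $L_l$,*

$$
\sum_{X:\,y_X\in Z}\pi_l(X)\le h^{6l}\sqrt{L_l}.
$$

*Proof:* For $l=0$ the sum has at most one term. Let $l\ge1$.

By (1) and (2), $|\psi_l(f)|<1$ requires both

$$
|\psi_{l-1}(f)|<1\qquad\text{and}\qquad\nu_l^f\{g:v_l(g)\ne v_l(f)\}>\tfrac14 .
$$

Given $\psi_{l-1}$, the threshold $\zeta_l$ separates $f$ and $g$ with probability at most $2|\psi_{l-1}(f)-\psi_{l-1}(g)|$. Markov's inequality and Lemma 1 yield

$$
\pi_l(X)\le8h^5\,\pi_{l-1}(X)\,\big(\mathbb E_{g\sim\nu_l^f}\|f-g\|^2_{W_{l-1}}\big)^{1/2}.\tag{7}
$$

Introduce the potential

$$
\Phi(\alpha,\kappa)=\ln\sum_{g\in\mathcal F}\exp\big(-\|f-g\|^2_{[\alpha,\kappa]}\big),
$$

where the interval is empty if $\alpha>\kappa$. It takes values in $[0,h]$ and is nondecreasing in $\alpha$. Let $a\le b\le\kappa$, and let $\omega(g)\propto\exp(-\|f-g\|^2_{[a,\kappa]})$. Jensen's inequality gives

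$$
\mathbb E_\omega\|f-g\|^2_{[a,b]}\le\ln\mathbb E_\omega\exp\big(\|f-g\|^2_{[a,b]}\big)=\Phi(b+1,\kappa)-\Phi(a,\kappa).\tag{8}
$$

This applies to $[a,b]=W_{l-1}$ and $\kappa=\kappa(f,u)$ for $u\ge L_l$, because $L_l\ge3L_{l-1}$.

Let $z=\inf Z$. Split $Z$ into at most $2L_l/L_{l-1}$ consecutive pieces with left endpoints $z_c=z+cL_{l-1}$. Consider only pieces that contain a position. Among the windows of piece $c$, let $a_c$ be the earliest start and $b_c$ the largest value of $\max W_{l-1}$. Then $m(b_c)\le z_c+5L_{l-1}$.

Each step $\tau$ lies in at most seven of the intervals $[a_c,b_c]$. Indeed, at most six pieces satisfy $z_c\le m(\tau)\le z_c+5L_{l-1}$. If instead $m(\tau)<z_c$ and $\tau\ge a_c$, then $\tau$ belongs to the earliest window of piece $c$. The windows are disjoint, so this happens for at most one $c$. Telescoping $\Phi$ now gives, for every $\kappa$,

$$
\sum_c\big(\Phi(b_c+1,\kappa)-\Phi(a_c,\kappa)\big)\le7h.\tag{9}
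$$

Let $\bar\kappa(y)$ be the first $\tau\le T$ with $m(\tau)\ge y$, or $T$ if there is none. For the window $X$ we have $\kappa(f,u)=\bar\kappa(y_X+u)$. By (8), for every window of piece $c$, the expectation in (7) is at most

$$
\Delta_c=\frac1{L_l}\int_{z+L_l}^{z+3L_l}\big(\Phi(b_c+1,\bar\kappa(y))-\Phi(a_c,\bar\kappa(y))\big)\,\mathrm dy .
$$

By (9), $\sum_c\Delta_c\le14h$. Apply the induction hypothesis to each piece, and then Cauchy–Schwarz:

$$
\sum_{X:\,y_X\in Z}\pi_l(X)\le8h^{6l-1}\sqrt{L_{l-1}}\sum_c\sqrt{\Delta_c}
\le8h^{6l-1}\sqrt{28hL_l}\le h^{6l}\sqrt{L_l}.\qquad∎
$$

Now fix $\tau\in B$ with $\tau\le k^\star$. At most one window of the chosen length has started by $\tau$ and ends after it.

For a window that has ended, let $l$ be the largest index in $\{1,\dots,n\}$ with $m(\tau)-y_X\ge3L_l$, or $0$ if there is none. Then $\max W_l\le\tau$. By Lemma 1, its question, if asked, is unsettled at $\tau$ with probability at most $\pi_l(X)$.

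The positions with a given $l<n$ lie in an interval of length $3L_{l+1}$. Those with $l=n$ lie in $[0,h^5Q]$. By Lemma 2, the probabilities sum to at most

$$
1+\sum_{l<n}4h^{6l}\frac{L_{l+1}}{\sqrt{L_l}}+h^{6n}\Big(\frac{h^5Q}{\sqrt{L_n}}+\sqrt{L_n}\Big)\le2h^{6n+5}Q^{1/2+2^{-n-1}}.
$$

Here we used $L_{l+1}/\sqrt{L_l}=2^{l+2}\sqrt Q$ and $2^n\le h$. Multiply by the probability $1/Q$ of asking, and sum over at most $h$ window lengths. Since $Q\le K$, this proves (b). ∎

### B. Proof of Theorem 1

For a set $S$ of $I$ points, write

$$
r_k(S)=\max_{|S'|=I}\sum_{s\in S'}f_k(s)-\sum_{s\in S}f_k(s).
$$

Let $\mathcal Q$ denote all the randomness used to generate questions. It determines the epochs, medians and weights of the virtual learners. Different levels use independent parts of $\mathcal Q$. Put

$$
\bar r^j_k=\mathbb E[r_k(S^j_k)\mid\mathcal Q],\qquad\Gamma_j=\sqrt{NIKQ_j}.
$$

We first analyze the virtual learners, and then show that the agents can follow them.

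**Lemma 3.** *Each level has at most $40h$ epochs. Let $\mathcal E_j$ be the event that no epoch of level $j$ runs past its step $k^\star$. Then $\mathcal E=\bigcap_j\mathcal E_j$ has probability at least $1-2^{-h}$.*

*Proof:* Each update keeps $f$ and removes $E$, which is at least a fortieth of $\mathcal V$. There are therefore at most $40\ln|\mathcal F|+1\le40h$ epochs.

Consider a question with $\|f-\widehat\phi\|_X\ge h$. At each $(k,s)$, at least half of the $g\in\mathcal V$ satisfy $|g_k(s)-f_k(s)|\ge|\widehat\phi_k(s)-f_k(s)|$. Hence, for at least a third of $\mathcal V$, such pairs $(k,s)$ carry at least a quarter of the mass of $X$. These $g$ have $\|g-f\|_X\ge h/2$.

Each such $g$ satisfies $\xi(g)\le\xi(f)-h/2$ with probability at least $0.15$. The fraction of $\mathcal V$ satisfying this inequality thus has mean at least $1/20$. With probability at least $1/40$ the fraction is at least $1/40$, and then every member of $E$ satisfies it.

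The probability that some $g$ with $\|g-f\|_X<3$ satisfies the inequality is at most $2^h\exp(-h^2/72)$. So with probability at least $1/50$, we have $\psi_0(f)=1$ and the answer is positive.

If $k^\star<K$, then $[k_0,k^\star]$ has mass at least $h^5Q-1$ and is a union of at most $h$ dyadic intervals. One of them, $B$, has mass at least $h^4Q/2$. Its maximal dyadic subintervals of mass less than $h^2$ partition it, so there are at least $h^2Q/2$ of them. Their parents give at least $h^2Q/4$ distinct windows of mass at least $h^2$.

These windows independently produce positive answers, each with probability at least $1/(50Q)$. By Chernoff's bound, fewer than two do so with probability at most $\exp(-h^2/1600)$. A union bound over epochs and levels completes the proof. ∎

**Lemma 4.** *Fix the start of an epoch at level $j\ge1$. With its median held fixed, the expected regrets of its proposals on $[k_0,k^\star]$ sum to at most $h^{29}\Gamma_j$.*

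*Proof:* Fix a step and omit it from the notation. Put $e_s=|f(s)-\widehat\phi(s)|$. Let $S$ be the proposal and $S^*$ an optimal set. Let $\theta$ be the minimum of $1$ and the $I$-th largest index. Then

$$
r(S)=\sum_{s\in S\setminus S^*}(\theta-f(s))+\sum_{s\in S^*\setminus S}(f(s)-\theta).
$$

A term of the first sum is at most $e_s+\min\{1,1/(\gamma U(s))\}$. This minimum has mean $(1+\ln\gamma)/\gamma$.

Let $\theta_s$ be the $I$-th largest index among the points other than $s$. A term of the second sum is at most $e_s\mathbf 1\{\theta_s<f(s)\}$. On that event, $s$ is selected whenever $1/(\gamma U(s))\ge e_s$. By independence,

$$
\mathbb P(\theta_s<f(s))\le(1+\gamma e_s)\,\mathbb P(s\in S).
$$

Using $2e_s\le\gamma e_s^2+1/\gamma$, we obtain

$$
\mathbb E\,r(S)\le2\gamma I\sum_sw(s)e_s^2+N(2+\ln\gamma)/\gamma .
$$

Since $\gamma IQ=NK/\gamma=\Gamma_j$, the sum over $[k_0,k^\star]$ is at most $(2h^{28}+h)\Gamma_j$. ∎

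Lemmas 3 and 4 show that

$$
\sum_{k=1}^K\bar r^j_k\le40h^{30}\Gamma_j\qquad\text{on }\mathcal E_j.\tag{10}
$$

This also holds for $j=0$, with $\mathcal E_0$ the sure event, because $IK\le\Gamma_0$.

Call a block *spoiled* if it has one question that is unsettled at its closing step and another that is not quiet. A level is spoiled if a spoiled block closes during one of its epochs. A level is *hot at* $k$ if it has a question, opened at some step $a$ and still open at $k$, that is not settled at any $\tau$ with $1\le\tau-a+1\le(k-a+1)/2$. These events depend only on $\mathcal Q$.

**Lemma 5.** *Fix the start of an epoch at level $j$, and ignore its termination. The probability that a block inside $[k_0,k^\star]$ is spoiled is at most $h^7\varepsilon_j$. For each $k\in[k_0,k^\star]$, the probability of being hot at $k$ is at most $h^3\varepsilon_j$.*

*Proof:* A block $B$ has at most $h\|f-\widehat\phi\|_B^2$ windows that are not quiet. Distinct questions are independent. By Proposition 1, $B$ is therefore spoiled with probability at most $\varepsilon_jh\|f-\widehat\phi\|_B^2/Q$. The masses of the blocks inside $[k_0,k^\star]$ sum to at most $h^6Q$, which gives the first claim.

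A question opens at $k$ with probability at most $h^2/Q$. For any other question that makes the level hot, choose $l\ge1$ with $2^l\le k-a+1<2^{l+1}$. The question is unsettled at a multiple of $2^{l-1}$ in $[a,a+2^{l-1}-1]$. That multiple lies in $(k-2^{l+1},k]$, leaving at most four possibilities for each $l$.

At most $h$ blocks contain $k$. Proposition 1 bounds the total probability by $h^2/Q+4h^2\varepsilon_j\le h^3\varepsilon_j$. ∎

**Lemma 6.** *Suppose each agent $i$ is at $P^D_k(i)$ or $P^{D+1}_k(i)$. Then there is no collision, and the occupied set $S$ satisfies*

$$
r_k(S)\le r_k(S^D_k)+r_k(S^{D+1}_k).
$$

*Proof:* A point in both proposals belongs to the same agent in both assignments. This excludes collisions, and shows that $S$ contains the intersection of the proposals and lies in their union.

Let $S^*$ be optimal and let $\theta$ be the $I$-th largest value of $f_k$. Every $I$-point set $S'$ satisfies $r_k(S')=\sum_{s\in S'\triangle S^*}|f_k(s)-\theta|$. The claim follows from

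$$
S\triangle S^*\subseteq(S^D_k\triangle S^*)\cup(S^{D+1}_k\triangle S^*).\qquad∎
$$

The *ideal reading* of agent $i$ at step $k$ is what it would read, without a collision, at the point $P^{j_k}_k(i)$ defined by the true virtual learners. It is defined whether or not the agent goes there. For an interval within an epoch of level $j$, the *ideal fit* is the least-squares fit to the ideal readings from its steps with $j_k=j$.

Let $\mathcal G$ be the event that, for all agents, levels and such intervals $[a,\tau]$, the ideal fit satisfies $\|\widehat f-f\|_{[a,\tau]}\le h^{-10}$.

**Lemma 7.** $\mathbb P(\mathcal G)\ge1-2^{-h}$.

*Proof:* Condition on $\mathcal Q$. Different steps are then independent. With probability $1/J$ we have $j_k=j$, and in that case the agent's ideal position $s$ has law $w_k$.

Fix $g\in\mathcal F$. With $z$ the ideal reading, put

$$
\Delta_k=\mathbf 1\{j_k=j\}\big((z-g_k(s))^2-(z-f_k(s))^2\big).
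$$

Given $j_k=j$ and $s$, write $x=g_k(s)-f_k(s)$. Assumptions 1 and 2 bound the conditional mean of $\exp(-\Delta_k/4)$ by $\exp(1/(2K)-x^2/8)$. Since $\exp(-x^2/8)\le1-x^2/9$ for $|x|\le1$, Markov's inequality gives

$$
\mathbb P\Big(\sum_{k=a}^\tau\Delta_k\le0\Big)\le2\exp\Big(-\frac{h^{23}\|g-f\|^2_{[a,\tau]}}{9J}\Big).
$$

So a model farther than $h^{-10}$ from $f$ is the ideal fit with probability at most $2\exp(-h^2/9)$. There are at most $IJK^2|\mathcal F|\le2^{3h}$ cases. ∎

**Lemma 8.** *On $\mathcal G$, the following hold at every step $k$.*

*(a) Each agent simulates all levels up to its cap correctly, and the agents' depths differ by at most one.*

*(b) If an agent has depth $D<J$, then some level $j\le D+1$ is spoiled, or some level $j\le D$ is hot at $k$.*

*Proof:* For every agent and every level, define ideal margins, grades and scores by applying (3)–(5) to the ideal fits, without ever stopping. Define the ideal cap and depth by the minima in Steps 3 and 1, now taken over all levels. We first establish four facts about these quantities. On $\mathcal G$,

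$$
|\widehat\rho_\tau-\rho_\tau(f)|\le2h^6h^{-10}\le h^{-3}.\tag{11}
$$

*Agreement.* By (11), two agents' values of $J\Lambda_k$ differ by at most $8Jh^{-2}\le1$. Their values of $4J\widehat\rho_T$ also differ by at most $1$. Hence their grades and question scores differ by at most one. Minima, maxima and order statistics preserve this property, so it holds for block scores, caps and depths.

*Correctness.* If $\sigma\ne0$, then $|\widehat\rho_T|\ge1/(4J)>h^{-3}$, so the sign of $\sigma$ gives the true answer. If $\beta\ge1$, then either all answers in the block are known, or all but one are known to be negative. In both cases the scores correctly determine the block's effect on the epoch.

*Stopping loses nothing.* Suppose $G_k$ becomes positive at step $k$. All later terms in the minimum in (3) exceed $\Lambda_k$, so omitting them changes no grade. Moreover, $\Lambda_k<\log_2K<h$, so the minimizing $\tau$ has $|\widehat\rho_\tau|>1/2$. By (11) and monotonicity of the margin, $\widehat\rho_T$ has the same sign and magnitude at least $1/4$. The ideal score is thus $J\operatorname{sign}\widehat\rho_\tau$.

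*Saturation.* If a level is not hot at $k$, each of its open questions was settled by half its present age. Then $\Lambda_k\le\log_2(k-a+1)-1$ and $G_k=J$. If a block is not spoiled, then either all its questions are settled at closing, or all but one are quiet. By Proposition 1(a), both cases give $\beta=J$.

We now show by induction on $k$ that the agents compute the ideal quantities and simulate their levels correctly. A level above an agent's cap $C$ contributes only terms that are at least $C$, so omitting it changes neither cap nor depth. Thus the actual depths at step $k$ are the ideal ones. By agreement and Lemma 6, there is no collision.

An agent listening to a question of level $j_k\le C$ has depth exactly $j_k$, and so obtains its ideal reading. Since stopping loses nothing, its grades and scores are the ideal ones. Any level that remains within its cap after Step 3 has $\beta\ge1$ for all closing blocks, and is therefore updated correctly. This proves (a).

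A depth $D<J$ equals either $j-1+\beta$ with $\beta<J$, or $j_k+G_k$ with $G_k<J$. Saturation gives (b). ∎

We can now finish the proof. By Lemmas 6–8, there is no collision on $\mathcal G$, which has probability at least $1-\delta$.

Replacing $\phi$ by $f$ changes the regret by at most $2I$. The complement of $\mathcal G\cap\mathcal E$ contributes at most $2IK2^{-h}\le2$. Put

$$
\chi^D_k=\mathbf 1\{D=J\}+\sum_{j\le D+1}\mathbf 1\{j\text{ spoiled}\}+\sum_{j\le D}\mathbf 1\{j\text{ hot at }k\},
$$

where $j$ ranges over $\{1,\dots,J\}$. On $\mathcal G$, Lemmas 6 and 8 bound the regret under $f$ at step $k$ by $\sum_D\chi^D_kr_k(S^D_k)$. Conditioning on $\mathcal Q$ gives

$$
\mathbb E R_K\le2I+2+\sum_{D=0}^J\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k=1}^K\chi^D_k\bar r^D_k\Big].\tag{12}
$$

Let $\Xi=h^{6n+7}K^{2^{-n-1}}\sqrt{NIK}$, so that $\varepsilon_j\Gamma_D=2^{j-D}\Xi$. The terms of (12) are bounded as follows.

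1. **The top level.** By (10), the term $\mathbf 1\{D=J\}$ contributes at most $40h^{30}\Xi$.

2. **A spoiled level $j$.** By Lemmas 3 and 5, $\mathbb P(\mathcal E_j,\ j\text{ spoiled})\le40h^8\varepsilon_j$. By (10), the contribution is at most $1600h^{38}2^{j-D}\Xi$.

3. **A hot level $j<D$.** For each $k$, $\mathbb P(\mathcal E_j,\ j\text{ hot at }k)\le40h^4\varepsilon_j$. Levels $j$ and $D$ are independent, so by (10) the contribution is at most $1600h^{34}2^{j-D}\Xi$.

4. **A hot level $j=D$.** Condition on the start of each epoch. This fixes $k^\star$ and the expected regrets in Lemma 4. By Lemmas 4 and 5, the epoch contributes at most $h^{32}\Xi$. There are at most $40h$ epochs.

Summing over $j$ and $D$ gives

$$
\mathbb E R_K\le2I+2+h^{40}\Xi\le h^{6n+50}K^{2^{-n-1}}\sqrt{NIK}.
$$

For $n=\lfloor\log_2\log_2K\rfloor$ we have $K^{2^{-n-1}}\le2$, which gives the second bound. ∎

### C. Proof of Theorem 2

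We apply the usual change-of-measure argument to each agent separately. Choose $M=\lfloor N/I\rfloor\ge2$ disjoint groups of $I$ points, and put $\Delta=\frac12\sqrt{M/K}\le\frac12$. Field $c$ equals $\frac12+\Delta$ on group $c$ and $\frac12$ elsewhere.

Let $V_{i,c}$ count the visits of agent $i$ to group $c$. Under field $c$,

$$
R_K\ge\Delta\sum_i(K-V_{i,c}).
$$

Let $\mathbb E_0$ refer to the constant field $\frac12$. Because the team is silent, $V_{i,c}$ is a function of the seed and the readings of agent $i$. The relative entropy from their law under the constant field to their law under field $c$ is $\Delta^2\mathbb E_0V_{i,c}/2$. Pinsker's inequality gives

$$
\mathbb E_cV_{i,c}\le\mathbb E_0V_{i,c}+\tfrac12K\Delta\sqrt{\mathbb E_0V_{i,c}}.
$$

The average of the right side over $c$ is at most $K/M+K/4\le3K/4$. Summing over the agents, the average regret over the $M$ fields is at least

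$$
IK\Delta/4=I\sqrt{MK}/8\ge\sqrt{NIK}/12.\qquad∎
$$
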